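# Uncoupled Regression from Pairwise Comparison Data with Non-Uniform Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *uncoupled regression*, features and target values are observed separately, and the learner is not told which target belongs to which feature. Xu, Honda, Niu and Sugiyama showed that $n$ *pairwise comparisons* yield excess risk of order $n^{-1/2}$ if the target is uniformly distributed. For other targets, their bounds contain a term that does not vanish. We remove this term for the squared loss under independent additive noise that satisfies a mild overlap condition. Our estimator attains excess risk $O(d\log n/n)$ on any well-specified class of pseudo-dimension $d$, without knowing the noise distribution. We then show that, if nothing is assumed about the noise, the best possible worst-case limiting excess risk lies between $5/13$ and $1$ times $\mathrm{Var}(Y)-\frac34(\mathbb E|Y-Y'|)^2$, for every continuous marginal with finite variance. Finally, for feature-dependent noise bounded by $\sigma$ and a smooth positive non-uniform target density, we improve the known limiting error from order $\sigma^2$ to the optimal order $\sigma^4$.

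## 1 Introduction

Ordinary regression needs examples in which each feature is recorded together with its target. When the target is sensitive, as a salary is, this link is often erased before the data is released. Learning from the two unlinked collections is called uncoupled regression [6]. It is hard even under strong assumptions: for a monotone function of one variable and a known noise distribution, the optimal error can decay only logarithmically [16].

Xu et al. [20] proposed to add pairwise comparison data, which tells us which of two features has the larger target. Their main theorem bounds the excess risk by a term of order $n^{-1/2}$ plus a bias that is zero only for a uniform target. They also gave an example in which no method is consistent. Uniformity is restrictive; for instance, it never holds under additive Gaussian noise. Two questions therefore remain. Is consistency possible in the usual additive noise model? When consistency is impossible, how large is the unavoidable error?

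We answer the first question positively in Theorem 1. The difficulty is that comparisons do not reveal the scale of the target function, while the marginal does not separate signal from noise. We combine the two sources through an inequality obtained by exchanging the noise variables of two models. It shows that a model which fits the marginal and the comparisons under *some* noise distribution also fits the comparisons under the *true* one. We thus obtain the rates of labeled regression up to a logarithm, with no loss from deconvolution.

We answer the second question up to a universal constant in Theorems 2 and 3. They replace the first-order bias of [20] with a second-order quantity, improve the sampling term to $d\log n/n$, and give a matching lower bound on the bias for every marginal. Theorem 4 determines the order of the bias for small bounded noise.

Section 2 reviews earlier work, and Section 3 fixes the setting. Sections 4, 5 and 6 treat independent, arbitrary and bounded noise, respectively, and Section 7 concludes. The appendices cover estimated marginals and give all proofs.

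## 2 Related Work

Most theory for uncoupled regression uses no comparisons and assumes a monotone [4, 6, 8, 16] or linear [3, 5] target function. The noise distribution is generally taken as known, since the model is otherwise not identifiable [4]. The estimators in [3, 4] match the distribution of the target to that of the prediction plus noise. One term of our objective follows this idea, using the energy distance [19].

Comparisons with an unknown link function determine a linear model only up to scale [9, 13]. Siththaranjan et al. [17] showed that preference learning recovers the *order* of expected utilities under suitable i.i.d. noise, and that it can fail otherwise. Other work adds labeled examples [21] or specifies a likelihood [22]. To our knowledge, the bounds of [20] are the best available when only comparisons and the two marginals are given.

We borrow several tools. Our ranking loss is a matching loss in the sense of [2]. The estimator in Section 5 applies $Q$-aggregation [7, 14] to the approximate risk of [20]. Our deviation bound combines offset symmetrization [15] with Hoeffding's representation of U-statistics [11]. The lower bound uses the Legendre expansion behind L-moments [12] and the eigenvalues of the Anderson–Darling statistic [1].

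## 3 Problem Settings

We adopt the data model of [20] and specialize it to the squared loss.

### 3.1 Uncoupled Regression Problem

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$, with marginals $P_X$ and $P_Y$. We assume that $\mathbb EY^2<\infty$ and that the distribution function $F_Y$ is continuous. We write $q$ for the quantile function of $Y$. The true target function and the risk are
$$m(x)=\mathbb E[Y\mid X=x],\qquad R(h)=\mathbb E(h(X)-Y)^2 .$$
Thus $R(h)-R(m)=\|h-m\|^2$, where $\|\cdot\|$ is the norm of $L^2(P_X)$. The hypothesis class $\mathcal H$ consists of functions bounded in absolute value by $M$, and its pseudo-dimension is at most $d$, where $d\ge1$. We take $P_Y$ as known; Appendix A replaces it with a sample.

For a distribution $Q$ on $\mathbb R$ with finite mean, let $\Gamma(Q)=\mathbb E|Z-Z'|$, where $Z,Z'\sim Q$ are independent. The energy distance is
$$\mathrm{En}(Q_1,Q_2)=2\,\mathbb E|Z_1-Z_2|-\Gamma(Q_1)-\Gamma(Q_2)=2\int(F_{Q_1}-F_{Q_2})^2, \tag{1}$$
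with independent $Z_i\sim Q_i$ [19]. In particular, $\sqrt{\mathrm{En}}$ is a metric.

### 3.2 Pairwise Comparison Data

Draw two independent copies $(X,Y)$ and $(X',Y')$. Let $X^+$ be the feature with the larger target and $X^-$ the other one. For a function $f$, put $\Delta f=f(X)-f(X')$. For bounded $f$, the definition gives
$$\mathbb E[f(X^+)-f(X^-)]=\mathbb E[\operatorname{sign}(Y-Y')\,\Delta f]. \tag{2}$$
Conditioning on $(X,Y)$ gives, as in [20, Lemma 1],
$$\mathbb Ef(X^+)=2\,\mathbb E[F_Y(Y)f(X)],\qquad \mathbb Ef(X^-)=2\,\mathbb E[(1-F_Y(Y))f(X)]. \tag{3}$$

We observe $n$ independent pairs $(x_i^+,x_i^-)$ and $n_U\ge0$ further independent unlabeled features. If we forget the order within pairs, we obtain $N=2n+n_U$ i.i.d. draws from $P_X$. Their empirical distribution is denoted by $\hat P$.

Throughout, $C$ is a universal constant that may change from line to line. For $\delta\in(0,1)$, we set
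$$\zeta=\frac{d\log(en)+\log(1/\delta)}{n}.$$
As usual, suprema and estimators are assumed to be measurable.

For the squared loss and a fixed class, Theorem 2 of [20] reads, up to logarithms,
$$R(\hat h)\le\inf_{\mathcal H}R+O(n_U^{-1/2}+n^{-1/2})+O(M\,\mathrm{Err}), \tag{4}$$
where, with optimal weights, $\mathrm{Err}=\min_{a,b}\mathbb E|Y-a-bF_Y(Y)|$. This is the bound that we improve.

## 4 Empirical Risk Minimization by Noise Exchange

This section presents the *noise exchange* (NE) approach, under two assumptions.

**(A1)** $Y=m(X)+\varepsilon$, where $|m|\le M$ and $\varepsilon$ is independent of $X$. The unknown distribution $\nu_0$ of $\varepsilon$ has a density $f_\varepsilon$.

**(A2)** For some $\ell>0$, the density $f_\varepsilon$ is positive almost everywhere on an interval of length $\ell$, and every gap in the support of $m(X)$ is shorter than $\ell$.

A gap is a bounded component of the complement of the support. The overlap condition (A2) holds whenever $f_\varepsilon$ is positive everywhere. It also holds whenever the support of $m(X)$ is an interval and $f_\varepsilon$ is positive on some interval, which allows arbitrarily small bounded noise. The noise need not be symmetric or smooth.

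Let $\mathcal N$ be the set of all distributions on $\mathbb R$ with finite mean. For a distribution $\mu$ on $\mathcal X$ and $\nu\in\mathcal N$, let $\mu_{h,\nu}$ be the law of $h(X)+\xi$, where $X\sim\mu$ and $\xi\sim\nu$ are independent. We write $P_{h,\nu}$ when $\mu=P_X$. Define a ranking risk and its estimator by
$$J(h,\nu)=\Gamma(P_{h,\nu})-\mathbb E[h(X^+)-h(X^-)],$$
$$\hat J(h,\nu)=\Gamma(\hat P_{h,\nu})-\frac1n\sum_{i=1}^n\big(h(x_i^+)-h(x_i^-)\big).$$
Equivalently, $J(h,\nu)=2\,\mathbb E\big(h(X^-)+\xi'-h(X^+)-\xi\big)_+$ with fresh noises $\xi,\xi'\sim\nu$. So $J$ penalizes inversions of the noisy scores.

Under the true noise distribution, the excess ranking risk
$$D(h)=J(h,\nu_0)-J(m,\nu_0)$$
controls the regression error up to an additive constant.

**Lemma 1.** *Assume (A1) and (A2), and let $K=\int f_\varepsilon^2$. There is $\kappa\in(0,1/M]$, depending only on $M$ and the law of $(X,Y)$, such that every $h$ with $|h|\le M$ satisfies*
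$$D(h)\ge\kappa\,\mathrm{Var}\big(h(X)-m(X)\big).$$
*If the density of $\varepsilon-\varepsilon'$ is at least $c>0$ on $[-2M,2M]$, one can take $\kappa=2c$. If $K<\infty$, then also $D(h)\le2K\|h-m\|^2$.*

We cannot minimize $D$ directly, because $\nu_0$ is unknown. The next lemma lets us use any other noise distribution, at the price of the mismatch between the marginals.

**Lemma 2 (noise exchange).** *For every distribution $\mu$ on $\mathcal X$, all bounded $g,h$, and all $\nu_0,\nu\in\mathcal N$,*
$$\Gamma(\mu_{h,\nu_0})-\Gamma(\mu_{g,\nu_0})\le\mathrm{En}(\mu_{g,\nu_0},\mu_{h,\nu})+\Gamma(\mu_{h,\nu})-\Gamma(\mu_{g,\nu}).$$

Appendices B.1 and B.2 prove these lemmas. Taking $\mu=P_X$ and $g=m$ in Lemma 2 gives
$$D(h)\le\mathrm{En}(P_Y,P_{h,\nu})+J(h,\nu)-J(m,\nu)\qquad\text{for all }\nu\in\mathcal N,$$
and the right-hand side vanishes at $(h,\nu)=(m,\nu_0)$. This leads to the objective
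$$\hat R_{\rm NE}(h,\nu)=2\,\mathrm{En}(P_Y,\hat P_{h,\nu})+\hat J(h,\nu)-\inf_{g\in\mathcal H}\hat J(g,\nu). \tag{5}$$
It is finite and nonnegative on $\mathcal H\times\mathcal N$. Let $(\tilde h,\tilde\nu)$ minimize it to within $M/n$, and correct the mean by setting
$$\hat h_{\rm NE}=\tilde h-\int\tilde h\,d\hat P+\mathbb EY. \tag{6}$$
The procedure uses none of $\nu_0$, $\ell$, $\kappa$ and $K$.

**Theorem 1.** *Assume (A1) and (A2). If $m\in\mathcal H$, then with probability at least $1-\delta$,*
$$R(\hat h_{\rm NE})\le R(m)+\frac{C}{\kappa^2}\cdot\frac{d\log(en)+\log(1/\delta)}{n}.$$
*If $m\notin\mathcal H$ and $K<\infty$, the same bound holds with the additional term $\frac{CK}{\kappa}\inf_{h\in\mathcal H}\|h-m\|^2$.*

Appendix B.4 contains the proof. Compared with (4), the bias has disappeared, the sampling term is of order $1/n$ up to a logarithm, and no separate unlabeled sample is needed. The impossibility example of [20] does not apply, because its noise depends on the feature.

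Since $\kappa$ does not depend on $\mathcal H$, the class may grow with $n$. Suppose that $K<\infty$ and that $m$ is $\beta$-Hölder on $[0,1]^k$. Clipped piecewise polynomials with $d$ parameters have approximation error $O(d^{-\beta/k})$. Theorem 1 then gives excess risk $O\big((\log n/n)^{2\beta/(2\beta+k)}\big)$. Up to the logarithm, this is the optimal rate for *labeled* data [18].

## 5 Empirical Risk Minimization with Pseudo-Labels

We now drop (A1) and (A2). The cost of doing so is described by
$$\mathcal E(P_Y)=\min_{a,b}\mathbb E\big(Y-a-bF_Y(Y)\big)^2=\mathrm{Var}(Y)-\tfrac34\Gamma(P_Y)^2 .$$
For the second equality, note that $2F_Y(Y)-1$ has mean zero, variance $1/3$, and covariance $\Gamma(P_Y)/2$ with $Y$. The residual of the best fit is therefore
$$r=Y-y^+F_Y(Y)-y^-(1-F_Y(Y)),\qquad y^\pm=\mathbb EY\pm\tfrac32\Gamma(P_Y),$$
and $\mathbb Er^2=\mathcal E(P_Y)$. This quantity is zero exactly when $P_Y$ is uniform.

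The *pseudo-label* (PL) approach gives every winner the label $y^+$ and every loser the label $y^-$:
$$\hat R_{\rm LS}(h)=\frac1{2n}\sum_{i=1}^n\Big[(h(x_i^+)-y^+)^2+(h(x_i^-)-y^-)^2\Big].$$
Up to an additive constant, its expectation is the approximate risk of [20] with weights $(y^+/2,\,y^-/2)$. To cover non-convex classes, we use $Q$-aggregation. For a finitely supported distribution $\pi$ on $\mathcal H$, put $h_\pi=\int f\,d\pi(f)$ and
$$\hat R_{\rm PL}(\pi)=(1-\theta)\hat R_{\rm LS}(h_\pi)+\theta\int\hat R_{\rm LS}(f)\,d\pi(f).$$
Let $B=\max\{M,|y^+|,|y^-|\}$. Let $\hat\pi$ minimize $\hat R_{\rm PL}$ to within $B^2/n^2$, and set $\hat h_{\rm PL}=h_{\hat\pi}$.

**Theorem 2.** *For every joint distribution and every $\theta\in(0,1/4]$, with probability at least $1-\delta$,*
$$R(\hat h_{\rm PL})\le\inf_{h\in\mathcal H}R(h)+(1+4\theta)\,\mathcal E(P_Y)+\frac{CB^2\zeta}{\theta}.$$

Appendix B.5 contains the proof. For bounded targets, the new bias is at most a constant times the one in (4). Indeed, if $|Y|\le M$, then $|r|\le\frac72M$. Since $\mathcal E(P_Y)=\mathbb E[r\,(Y-a-bF_Y(Y))]$ for all $a,b$, we get $\mathcal E(P_Y)\le\frac72M\,\mathrm{Err}$.

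Near the uniform distribution, the gain can be quadratic. For $Y=U+\tau U^2$ with $U$ uniform on $[0,1]$ and $\tau>0$, we have $\mathrm{Err}=\tau/16$ but $\mathcal E(P_Y)=\tau^2/180$. The next theorem shows that no further gain is possible beyond a constant factor.

**Theorem 3.** *For every $P_Y$, there are joint distributions $P^\omega$, $\omega\in[0,1)$, with a scalar feature and the following properties.*

1. *They have target marginal $P_Y$, the same $P_X$, and the same law of $(X^+,X^-)$.*
2. *Their target functions $m_\omega$ form a class of pseudo-dimension at most $4$, and $|m_\omega|\le M$ if $|Y|\le M$.*
3. *Every estimator, for any sample sizes, satisfies*
$$\sup_\omega\mathbb E_\omega\|\hat h-m_\omega\|^2\ge\tfrac5{13}\,\mathcal E(P_Y).$$

*If $q(u)-q(1-u)$ is affine in $u$, the constant $5/13$ can be replaced by $1$.*

Appendix B.6 contains the proof. Let $\theta\to0$ slowly in Theorem 2. The two theorems then place the limiting minimax excess risk, in the worst case over bounded classes of finite pseudo-dimension, in
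$$\big[\tfrac5{13}\mathcal E(P_Y),\ \mathcal E(P_Y)\big].$$
For unbounded targets, the lower end follows by taking the clipped $m_\omega$ as the class and letting $M\to\infty$. In the quadratic example above, the limit is exactly $\tau^2/180$, so the upper constant cannot be reduced.

## 6 Target Transformation under Bounded Noise

An intermediate case arises when the noise may depend on $X$ but satisfies $|Y-m(X)|\le\sigma$. The target transformation (TT) approach of [20] estimates
$$h_{\rm TT}(x)=q\big(\mathbb E[F_Y(Y)\mid X=x]\big).$$
Theorem 4 of [20] bounds its limiting excess risk by a constant times $(\sigma\sup f_Y/\inf f_Y)^2$, where $f_Y$ is the density of $Y$.

We use the same transformation. Apply the PL approach with $\theta=1/4$ to the uniform target $F_Y(Y)$ and the class $\{F_Y\circ h:h\in\mathcal H\}$. Call the result $\hat g$, and set $\hat h_{\rm TT}=q\circ\hat g$.

**Theorem 4.** *Let $P_Y$ be supported on $[y_0,y_1]$, with a continuously differentiable density $f_Y\ge p>0$ on that interval. Put $\mathcal I=\int_{y_0}^{y_1}(f_Y')^2/f_Y$.*

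*(a) If $|Y-m(X)|\le\sigma$ almost surely and $h_{\rm TT}\in\mathcal H$, then with probability at least $1-\delta$,*
$$R(\hat h_{\rm TT})\le R(m)+2\min\{\sigma^2,\,5\mathcal I\sigma^4\}+\frac{C\zeta}{p^2}.$$

*(b) For each $\sigma>0$, there are a class $\mathcal H$ and a family of joint distributions with marginal $P_Y$ that satisfy the assumptions of (a). On this family, every estimator has worst-case expected excess risk over $R(m)$ at least $(\mathcal I/45-o(1))\sigma^4$ as $\sigma\to0$, whatever the sample sizes.*

Appendix B.7 contains the proof. Since $\mathcal I>0$ for a non-uniform density, $\sigma^4$ is the optimal order. Part (b) also shows that independence in Theorem 1 cannot be replaced by smallness of the noise.

## 7 Conclusions

We showed that pairwise comparisons allow uncoupled regression at nearly the labeled rate for non-uniform targets, provided that the unknown noise is independent of the feature and satisfies an overlap condition. Without assumptions on the noise, we determined the unavoidable error for every marginal within a factor of $13/5$. For small bounded noise, we determined its order.

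Our results concern the squared loss. Bounds on $R(\hat h)-R(m)$ carry over to any Bregman divergence whose generator has second derivative between two positive constants, since its excess risk over $m$ is comparable to $\|\hat h-m\|^2$. The guarantees are statistical: we give neither a polynomial-time algorithm for (5) nor an empirical evaluation. These remain for future work, as does the best constant in Theorem 3.

## Appendix A: Estimating the Marginal Distribution of the Target

Suppose that we only have an estimate $Q\in\mathcal N$ of $P_Y$, with mean $\bar y_Q$. We replace $P_Y$ by $Q$ in (5) and $\mathbb EY$ by $\bar y_Q$ in (6).

**Theorem 5.** *For any such $Q$, which may depend on the other data, Theorem 1 holds with the additional term*
$$\frac C\kappa\,\mathrm{En}(Q,P_Y)+2(\bar y_Q-\mathbb EY)^2 .$$

We prove this together with Theorem 1. If $Q$ is the empirical distribution of $n_Y$ i.i.d. targets, then (1) gives $\mathbb E\,\mathrm{En}(Q,P_Y)=\Gamma(P_Y)/n_Y$. The additional term therefore has expectation $O(1/n_Y)$. These targets may be a separate sample or the shuffled targets of the observed features.

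## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $\varphi(t)=\int f_\varepsilon(z+t)f_\varepsilon(z)\,dz$ be the density of $\varepsilon-\varepsilon'$, and let $\psi(t)=\mathbb E|t+\varepsilon-\varepsilon'|$. Then $\psi'(t)=\mathbb E\operatorname{sign}(t+\varepsilon-\varepsilon')$. This derivative is absolutely continuous, and $\psi''=2\varphi$.

By (A1) and (2), $\mathbb E[f(X^+)-f(X^-)]=\mathbb E[\psi'(\Delta m)\Delta f]$. Also $\Gamma(P_{h,\nu_0})=\mathbb E\psi(\Delta h)$. With $v=h-m$, Taylor's formula gives
$$
\begin{aligned}
D(h)&=\mathbb E\big[\psi(\Delta h)-\psi(\Delta m)-\psi'(\Delta m)\Delta v\big]\\
&=\mathbb E\Big[(\Delta v)^2\int_0^12(1-t)\,\varphi(\Delta m+t\Delta v)\,dt\Big].
\end{aligned}\tag{7}
$$
We have $\mathbb E(\Delta v)^2=2\,\mathrm{Var}(v(X))$, and the argument of $\varphi$ lies in $[-2M,2M]$. This proves the claim with $\kappa=2c$; note that $4Mc\le1$. The upper bound follows because $\varphi\le K$ by the Cauchy–Schwarz inequality.

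For the general lower bound, let $\ell_0$ be the length of the largest gap in the support of $m(X)$, or $0$ if there is none. The support is bounded, so the largest length is attained and $\ell_0<\ell$. Put $\rho=(\ell-\ell_0)/4$.

The function $\varphi$ dominates the autocorrelation of $\min\{f_\varepsilon,1\}$. That autocorrelation is continuous, and by (A2) it is positive on $(-\ell,\ell)$. Hence $\varphi\ge c$ on $[-\ell+\rho,\ell-\rho]$ for some $c>0$.

Partition $\mathbb R$ into intervals of length $\rho$. Let $I_1<\dots<I_k$ be those that contain $m(X)$ with positive probability, and let $p_0$ be the smallest of these probabilities. Suppose that $m(X)\in I_i$ and $m(X')\in I_j$ with $|i-j|\le1$. Then $|\Delta m|\le\ell_0+2\rho=\ell-2\rho$.

Since $|\Delta v|\le4M$, we have $\varphi(\Delta m+t\Delta v)\ge c$ on this event for $0\le t\le t_0=\min\{1,\rho/(4M)\}$. Thus (7) yields
$$\mathbb E\big[(\Delta v)^2\,\big|\,m(X)\in I_i,\ m(X')\in I_j\big]\le\frac{D(h)}{c\,t_0\,p_0^2}\qquad(|i-j|\le1).$$
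For arbitrary $i,j$, insert an independent feature conditioned on each intermediate interval. Minkowski's inequality gives the same bound multiplied by $k^2$. Averaging over $i,j$, we obtain
$$2\,\mathrm{Var}(v(X))\le \frac{k^2D(h)}{c\,t_0\,p_0^2}.$$
We may take $\kappa=\min\{1/M,\ 2ct_0p_0^2/k^2\}$. ∎

### B.2 Proof of Lemma 2

Let $X,X'\sim\mu$, $\varepsilon\sim\nu_0$ and $\xi\sim\nu$ be independent. We have the identity
$$\big(g(X)+\varepsilon\big)-\big(h(X')+\xi\big)=\big(g(X)-\xi\big)-\big(h(X')-\varepsilon\big).$$
On each side, the two brackets are independent. Take twice the expected absolute value and apply (1) to both sides.

On the right, discard the nonnegative energy distance. Changing the sign of the noise does not change $\Gamma$, because $\xi-\xi'$ and $\varepsilon-\varepsilon'$ are symmetric. Therefore
$$\mathrm{En}(\mu_{g,\nu_0},\mu_{h,\nu})+\Gamma(\mu_{g,\nu_0})+\Gamma(\mu_{h,\nu})\ge\Gamma(\mu_{g,\nu})+\Gamma(\mu_{h,\nu_0}).$$
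Rearranging proves the lemma. ∎

### B.3 A Uniform Deviation Bound

Let $(\mathbb P,\mathbb P_n)$ denote either of the following:

- **(i)** the expectation over $(X^+,X^-)$ and the average over the $n$ comparisons;
- **(ii)** the expectation over $(X,X')$ and the average over the $N(N-1)$ ordered pairs of pooled features with distinct indices.

**Lemma 3.** *Let $\{u_{f,f'}:f,f'\in\mathcal H\}$ be functions on $\mathcal X^2$ with $|u_{f,f'}|\le b$ and*
$$|u_{f,f'}-u_{g,g'}|(x_1,x_2)\le\frac bM\sum_{k=1}^2\big(|f-g|+|f'-g'|\big)(x_k).$$
*Fix $0<\gamma\le1/b$. In either case, with probability at least $1-\delta/4$, every $u$ in the family satisfies*
$$|(\mathbb P-\mathbb P_n)u|\le\gamma\,\mathbb Pu^2+C\zeta/\gamma .$$

*Proof.* By scaling, assume $b=1$. First let $\mathbb P_n$ be the average over any $n$ i.i.d. pairs $Z_1,\dots,Z_n$ with law $\mathbb P$.

We use Haussler's bound [10]: a $[0,1]$-valued class of pseudo-dimension at most $d$ has, in $L^1$ of any probability measure, a $t$-net of size at most $e(d+1)(2e/t)^d$. Apply it to the rescaled class $\mathcal H$ on the $2n$ features, with $t=1/(8n)$. This gives a subfamily of size at most $L_n$, where $\log L_n\le Cd\log(en)$, such that every $u$ has a representative $\tilde u$ with $\sum_i|u-\tilde u|(Z_i)\le1$.

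Put $w=u-\frac\gamma2u^2$, so that $|w|\le\frac32|u|$. Then
$$T:=\sup_u\big\{(\mathbb P-\mathbb P_n)u-\gamma\mathbb Pu^2\big\}=\sup_u\big\{(\mathbb P-\mathbb P_n)w-\tfrac\gamma2(\mathbb P+\mathbb P_n)u^2\big\}.$$
Let $\beta=4\gamma/9$. Replace $\mathbb P$ by an independent sample using Jensen's inequality, insert independent random signs $s_i$, and separate the two samples by the Cauchy–Schwarz inequality. This gives
$$\mathbb Ee^{\beta nT/2}\le\mathbb E\exp\Big(\beta\sup_u\sum_{i=1}^n\big[s_iw(Z_i)-\tfrac\gamma2u(Z_i)^2\big]\Big).$$

For a fixed $u$, the expectation of the exponential over the signs is at most $1$, because $\cosh x\le e^{x^2/2}$ and $\beta w^2\le\gamma u^2$. Each summand is $3$-Lipschitz in $u(Z_i)$. Passing to the subfamily therefore gives $\mathbb Ee^{\beta nT/2}\le e^{3\beta}L_n$.

In case (ii), $\mathbb P_n$ is the mean, over all permutations of the $N$ i.i.d. features, of the average over the first $n$ disjoint pairs. Since $e^{\beta nT/2}$ is convex in $\mathbb P_n$, the same bound holds. Markov's inequality at level $\delta/8$, applied to the family and to its negative, completes the proof. ∎

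### B.4 Proof of Theorems 1 and 5

Theorem 1 is the case $Q=P_Y$. If $m\in\mathcal H$, set $h^\circ=m$ and $\alpha=0$. Otherwise, fix $h^\circ\in\mathcal H$ with
$$\alpha:=K\|h^\circ-m\|^2\le K\inf_{h\in\mathcal H}\|h-m\|^2+M/n.$$
We will use $M/n\le M\zeta\le\zeta/\kappa$. Define
$$\hat D(h)=\hat J(h,\nu_0)-\hat J(m,\nu_0),\qquad E_0=\mathrm{En}(Q,\hat P_{h^\circ,\nu_0}).$$

**Step 1: eliminating the fitted noise.** Apply Lemma 2 with $\mu=\hat P$, $g=h^\circ$, $h=\tilde h$ and $\nu=\tilde\nu$, and subtract the comparison terms from both sides. Next use the triangle inequality for $\sqrt{\mathrm{En}}$, and then the choice of $(\tilde h,\tilde\nu)$:
$$
\begin{aligned}
\hat D(\tilde h)-\hat D(h^\circ)&\le\mathrm{En}(\hat P_{h^\circ,\nu_0},\hat P_{\tilde h,\tilde\nu})+\hat J(\tilde h,\tilde\nu)-\hat J(h^\circ,\tilde\nu)\\
&\le2E_0+\hat R_{\rm NE}(\tilde h,\tilde\nu)\\
&\le2E_0+\hat R_{\rm NE}(h^\circ,\nu_0)+M/n\\
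&=4E_0+\hat D(h^\circ)-\inf_{g\in\mathcal H}\hat D(g)+M/n .
\end{aligned}\tag{8}
$$
This holds for every data set, and the last line does not involve $\tilde\nu$. Hence no uniform convergence over $\mathcal N$ is needed.

**Step 2: comparing $\hat D$ with $D$.** Consider the functions on $\mathcal X^2$ given by
$$u_h=\psi(\Delta h)-\psi(\Delta m),\qquad \bar u_h=\Delta h-\Delta m .$$
Since $\psi$ is $1$-Lipschitz, $|u_h|\le|\bar u_h|\le4M$, and both families satisfy the conditions of Lemma 3 with $b=4M$. The function $\bar u_h^2$ is symmetric in its two arguments. So in both cases (i) and (ii),
$$\mathbb P\bar u_h^2=2\,\mathrm{Var}(h(X)-m(X))\le2D(h)/\kappa .$$
As $u_h$ vanishes on the diagonal,
$$\hat D(h)=(1-\tfrac1N)\,\mathbb P^{\rm(ii)}_nu_h-\mathbb P^{\rm(i)}_n\bar u_h,\qquad D(h)=\mathbb P^{\rm(ii)}u_h-\mathbb P^{\rm(i)}\bar u_h .$$
Apply Lemma 3 twice with $\gamma=\kappa/8$. With probability at least $1-\delta/2$,
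$$|\hat D(h)-D(h)|\le\tfrac12D(h)+C\zeta/\kappa\qquad\text{for all }h\in\mathcal H .$$
In particular, $\inf_g\hat D(g)\ge-C\zeta/\kappa$. Lemma 1 gives $D(h^\circ)\le2\alpha$. Substituting into (8), we obtain
$$D(\tilde h)\le8E_0+12\alpha+C\zeta/\kappa. \tag{9}$$

**Step 3: bounding $E_0$.** Let $G_a$ be the distribution function of $a+\varepsilon$. In $L^2(\mathbb R)$,
$$\|G_a-G_{a'}\|_2^2\le|a-a'|,\qquad \|G_a-G_{a'}\|_2\le\sqrt K\,|a-a'| .$$
The first bound holds because $|G_a-G_{a'}|$ is at most $1$ and has integral $|a-a'|$. The second, needed only if $K<\infty$, follows from Minkowski's integral inequality. It implies $\mathrm{En}(P_Y,P_{h^\circ,\nu_0})\le2\alpha$, which is trivial when $h^\circ=m$.

Next, $\mathrm{En}(P_{h^\circ,\nu_0},\hat P_{h^\circ,\nu_0})=2W^2$, where
$$W=\Big\|\frac1N\sum_{i=1}^N\big(G_{h^\circ(x_i)}-\mathbb EG_{h^\circ(X)}\big)\Big\|_2 .$$
The summands are independent and centered, so $\mathbb EW^2\le2M/N$. Changing one feature changes $W$ by at most $\sqrt{2M}/N$. The bounded differences inequality gives $\Pr(W>\mathbb EW+t)\le e^{-Nt^2/M}$. Thus $W^2\le CM\zeta$ with probability at least $1-\delta/4$. On this event, the triangle inequality gives
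$$E_0\le3\,\mathrm{En}(Q,P_Y)+6\alpha+C\zeta/\kappa. \tag{10}$$

**Step 4: correcting the mean.** With probability at least $1-\delta/4$,
$$\sup_{h\in\mathcal H}\Big|\int h\,d(P_X-\hat P)\Big|\le CM\sqrt\zeta .$$
This is trivial if $\zeta>1$. Otherwise it follows from case (ii) of Lemma 3, with $u=(h(x_1)+h(x_2))/2$, $b=M$ and $\gamma=\sqrt\zeta/M$. Since $\mathbb Em(X)=\mathbb EY$, Lemma 1 gives
$$
\begin{aligned}
\|\hat h_{\rm NE}-m\|^2&=\mathrm{Var}\big(\tilde h(X)-m(X)\big)+\Big(\int\tilde h\,d(P_X-\hat P)+\bar y_Q-\mathbb EY\Big)^2\\
&\le D(\tilde h)/\kappa+CM^2\zeta+2(\bar y_Q-\mathbb EY)^2 .
\end{aligned}
$$
Combine this with (9), (10) and $M\le1/\kappa$. The failure probabilities sum to at most $\delta$, and none of the events involves $Q$. ∎

### B.5 Proof of Theorem 2

Fix $h\in\mathcal H$ with $R(h)\le\inf_{\mathcal H}R+B^2/n$, and put $v=\hat h_{\rm PL}-h$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the $2n$ compared features. For $\pi_t=(1-t)\hat\pi+t\delta_h$, expanding the square gives
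$$\hat R_{\rm PL}(\pi_t)=(1-t)\hat R_{\rm PL}(\hat\pi)+t\hat R_{\rm LS}(h)-(1-\theta)t(1-t)\|v\|_n^2 .$$
Take $t=1/n$. The near-optimality of $\hat\pi$ and the bound $|v|\le2B$ yield
$$\hat R_{\rm PL}(\hat\pi)-\hat R_{\rm LS}(h)+(1-\theta)\|v\|_n^2\le5B^2/n. \tag{11}$$

The left-hand side equals $\iint\mathbb P_n^{\rm(i)}u_{f,f'}\,d\hat\pi(f)\,d\hat\pi(f')$, where
$$u_{f,f'}(x^+,x^-)=\frac12\sum_\pm\Big\{(f-h)\big[2(1-\theta)(f'-h)+\theta(f-h)+2(h-y^\pm)\big]\Big\}(x^\pm).$$
The square bracket is at most $8B$ in absolute value. Hence $\mathbb Pu_{f,f'}^2\le64B^2\|f-h\|^2$, and the conditions of Lemma 3 hold with $b=16B^2$. Choose $\gamma=\theta/(64B^2)$. With probability at least $1-\delta$, for all $f,f'\in\mathcal H$,
$$\mathbb Pu_{f,f'}\le\mathbb P_nu_{f,f'}+\theta\|f-h\|^2+CB^2\zeta/\theta. \tag{12}$$

By (3) and the definition of $r$,
$$\mathbb Pu_{f,f'}=2(1-\theta)\langle f-h,f'-h\rangle+\theta\|f-h\|^2+2\,\mathbb E\big[(f-h)(X)\,(h(X)-Y+r)\big].$$
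The terms $\theta\|f-h\|^2$ cancel in (12). Integrating against $\hat\pi\otimes\hat\pi$ and using (11), we get
$$2(1-\theta)\|v\|^2+2\,\mathbb E\big[v(X)(h(X)-Y+r)\big]\le CB^2\zeta/\theta .$$
Consequently,
$$
\begin{aligned}
R(\hat h_{\rm PL})-R(h)&=\|v\|^2+2\,\mathbb E[v(X)(h(X)-Y)]\\
&\le-(1-2\theta)\|v\|^2+2\|v\|\sqrt{\mathcal E(P_Y)}+CB^2\zeta/\theta\\
&\le\frac{\mathcal E(P_Y)}{1-2\theta}+CB^2\zeta/\theta .
\end{aligned}
$$
Finally, $1/(1-2\theta)\le1+4\theta$ for $\theta\le1/4$. ∎

### B.6 Proof of Theorem 3

We fold intervals of quantile levels about their midpoints. Partition $(0,1)$ into intervals $I_1<\dots<I_k$, with midpoints $u_j$ and half-lengths $\rho_j$. For $S$ uniform on $(0,1)$, put
$$A_j=\frac{q(u_j+\rho_jS)+q(u_j-\rho_jS)}2,\qquad V=\sum_{j=1}^k|I_j|\,\mathrm{Var}(A_j).$$

**Lemma 4.** *There is a family with properties 1 and 2 of Theorem 3 on which every estimator satisfies $\sup_\omega\mathbb E_\omega\|\hat h-m_\omega\|^2\ge V$. In this family, $h_{\rm TT}$ does not depend on $\omega$, and almost surely*
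$$|Y-m_\omega(X)|\le\tfrac12\max_j\big(\sup_{I_j}q-\inf_{I_j}q\big).$$

*Proof.* Draw independently an index $L$ with $\Pr(L=j)=|I_j|$, uniform variables $S,S_0$, and a fair sign $\eta$. Then $U=u_L+\eta\rho_LS$ is uniform, and $Y=q(U)$ has law $P_Y$.

Let $H_j$ and $a_j$ be the distribution function and the quantile function of $A_j$, with the convention $a_j(0)=a_j(1/2)$. Define the randomized probability transform
$$T=(1-S_0)H_L(A_L-)+S_0H_L(A_L).$$
It is uniform given $L$, and $A_L=a_L(T)$ almost surely. Under $P^\omega$, let $X=L+\{T-\omega\}$, where braces denote the fractional part.

The law of $X$ does not depend on $\omega$. Since $X$ determines $(L,T)$ and $\mathbb E[Y\mid L,S,S_0]=A_L$, we have
$$m_\omega(j+t)=a_j(\{t+\omega\}),\qquad t\in[0,1).$$
The bounds on $|m_\omega|$ and $|Y-m_\omega(X)|$ follow. In the same way, $h_{\rm TT}(j+t)=q(u_j)$.

Since $F_Y$ is continuous, $q$ is strictly increasing. If two examples have different indices $L$, the one with the larger index therefore wins. If their indices agree, flipping both signs reverses the outcome almost surely and leaves both features unchanged. In that case, each wins with probability $1/2$ given the features. Thus the law of all the data is independent of $\omega$.

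For any fixed function $h$ and any point $j+t$,
$$\int_0^1\big(h(j+t)-m_\omega(j+t)\big)^2d\omega\ge\mathrm{Var}(A_j).$$
Averaging over $X$ and over the data proves the lower bound.

Finally, for fixed $x$ and $y$, the set $\{\omega:m_\omega(x)>y\}$ is an arc of the circle $\mathbb R/\mathbb Z$, because $a_j$ is monotone on $(0,1)$. Five arcs have at most ten endpoints, so they produce at most $20<2^5$ membership patterns. The pseudo-dimension is therefore at most $4$. ∎

*Proof of Theorem 3.* It remains to find a partition with large $V$. Since $V$ and $\mathcal E$ are invariant under shifts, assume $\int_0^1q=0$.

Expand $q=\sum_{j\ge1}c_je_j$ in the orthonormal Legendre polynomials on $[0,1]$. Then
$$\mathcal E(P_Y)=\sum_{j\ge2}c_j^2=E_{\rm even}+E_{\rm odd},$$
where the two parts collect the even $j\ge2$ and the odd $j\ge3$.

Because $e_j(1-u)=(-1)^je_j(u)$, the partition with a single interval has value $V_0=E_{\rm even}$. If $q(u)-q(1-u)$ is affine, then $E_{\rm odd}=0$, which proves the last claim of the theorem.

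Now split $(0,1)$ at $s$, and put $\Phi(s)=\int_0^sq$. The two reflections together form the map $u\mapsto\{s-u\}$. The value of this partition is therefore
$$V_s=\frac12\int_0^1q^2+\frac12\int_0^1q(u)\,q(\{s-u\})\,du-\frac{\Phi(s)^2}{s(1-s)} .$$
The middle term integrates to zero over $s\in(0,1)$.

For the last term, Legendre's equation $(s(1-s)e_j')'=-j(j+1)e_j$ gives
$$\Phi_j(s):=\int_0^se_j=-\frac{s(1-s)e_j'(s)}{j(j+1)} .$$
Integration by parts then yields
$$\int_0^1\frac{\Phi_i(s)\Phi_j(s)}{s(1-s)}\,ds=\frac{\mathbf 1\{i=j\}}{j(j+1)} .$$
The series $\sum_jc_j\Phi_j$ converges to $\Phi$ pointwise. By Fatou's lemma,
$$\int_0^1V_s\,ds\ge\sum_{j\ge1}\Big(\frac12-\frac1{j(j+1)}\Big)c_j^2\ge\frac13E_{\rm even}+\frac5{12}E_{\rm odd}.$$
Hence
$$\frac1{13}V_0+\frac{12}{13}\int_0^1V_s\,ds\ge\frac5{13}\,\mathcal E(P_Y).$$
At least one of these partitions has $V\ge\frac5{13}\mathcal E(P_Y)$, and Lemma 4 applies to it. ∎

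### B.7 Proof of Theorem 4

**(a)** Composition with the monotone function $F_Y$ does not increase the pseudo-dimension, and it preserves comparisons almost surely. The transformed problem is well specified, with $\mathcal E=0$ and $B=1$. Theorem 2 gives $\|\hat g-F_Y\circ h_{\rm TT}\|^2\le C\zeta$. Since $q$ is $(1/p)$-Lipschitz, $\|\hat h_{\rm TT}-h_{\rm TT}\|^2\le C\zeta/p^2$. It suffices to prove
$$\|h_{\rm TT}-m\|^2\le\min\{\sigma^2,\,5\mathcal I\sigma^4\}.$$

The value $h_{\rm TT}(x)$ lies in every closed interval that supports $Y$ given $X=x$. This gives the bound $\sigma^2$.

For the other bound, define
$$\Lambda_j=\Big[\frac{j\sigma}2,\frac{(j+1)\sigma}2\Big),\qquad W_j=\Big[\frac{j\sigma}2-\sigma,\frac{(j+1)\sigma}2+\sigma\Big]\cap[y_0,y_1].$$
If $m(X)\in\Lambda_j$, then $Y\in W_j$ and $h_{\rm TT}(X)\in W_j$ almost surely. In particular,
$$\Pr(m(X)\in\Lambda_j)\le p_j:=P_Y(W_j).$$
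We may ignore the indices with $p_j=0$.

Let $\ell_j\le5\sigma/2$ be the length of $W_j$. Let $\tau_j$ be the total variation distance between $P_Y(\cdot\mid W_j)$ and the uniform distribution on $W_j$. The function $\chi(y)=y/\ell_j-F_Y(y)/p_j$ has oscillation at most $\tau_j$ on $W_j$. Hence, on the event $m(X)\in\Lambda_j$,
$$|m(X)-h_{\rm TT}(X)|=\ell_j\,\big|\mathbb E[\chi(Y)\mid X]-\chi(h_{\rm TT}(X))\big|\le\ell_j\tau_j .$$

Le Cam's inequality states that two densities $f,g$ have squared total variation distance at most $1-(\int\sqrt{fg})^2$. Combining it with the Poincaré inequality for $\sqrt{f_Y}$ on the interval $W_j$, we obtain
$$p_j\tau_j^2\le\int_{W_j}f_Y-\frac1{\ell_j}\Big(\int_{W_j}\sqrt{f_Y}\Big)^2\le\frac{\ell_j^2}{4\pi^2}\int_{W_j}\frac{(f_Y')^2}{f_Y}.$$
Almost every point belongs to at most five of the $W_j$. Therefore
$$\|h_{\rm TT}-m\|^2\le\sum_jp_j\ell_j^2\tau_j^2\le\frac{5\,(5/2)^4}{4\pi^2}\,\mathcal I\sigma^4\le5\,\mathcal I\sigma^4 .$$

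**(b)** Divide $[y_0,y_1]$ into $\lceil(y_1-y_0)/(2\sigma)\rceil$ equal intervals, and apply Lemma 4 to their images under $F_Y$. The noise is then bounded by $\sigma$, and we may take $\mathcal H=\{h_{\rm TT}\}$.

The function $q$ is twice continuously differentiable on $[0,1]$, with $q''=-(f_Y'/f_Y^3)\circ q$. As $\sigma\to0$, uniformly in $j$ and $S$,
$$\rho_j=\sigma f_Y(q(u_j))(1+o(1)),\qquad A_j=q(u_j)+\tfrac12q''(u_j)\rho_j^2S^2+o(\sigma^2).$$
Since $\mathrm{Var}(S^2)=4/45$,
$$V=\frac{\sigma^4}{45}\sum_j|I_j|\Big(\frac{f_Y'}{f_Y}(q(u_j))\Big)^2+o(\sigma^4).$$
The Riemann sum converges to $\int_0^1(f_Y'/f_Y)^2(q(u))\,du=\mathcal I$, which proves the claim. ∎
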